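\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{E-backtesting coherent risk measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
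\maketitle

\begin{abstract}
Banking regulation measures market risk by the Expected Shortfall (ES). Wang, Wang and Ziegel showed that ES forecasts can be backtested without a model when each comes with one more number, a Value-at-Risk (VaR) forecast, and that their backtest e-statistic is essentially the only one that increases with the loss. We find all coherent risk measures with such a backtest. A law-invariant coherent risk measure on $L^q$, $q<\infty$, or on any Orlicz heart, has a backtest e-statistic with one real auxiliary forecast, continuous under changes of monetary unit, if and only if it is a generalized Haezendonck--Goovaerts risk measure. This class contains ES, the higher-moment risk measures and the entropic VaR. For convex risk measures, unrestricted auxiliary information and distributions of full support, we give an exact existence criterion and prove that the e-statistic is unique up to mixing with the constant $1$, with no assumption on its shape. Finally, for iid losses we construct an e-process that attains the best growth rate that can be guaranteed against arbitrary auxiliary reports.
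\end{abstract}

\section{Introduction}

A regulator who backtests a bank sees a sequence of risk forecasts and the losses that follow them, and must decide whether risk has been understated. The regulator usually does not know the bank's model, and the loss distribution changes from day to day. \citet{WWZ}, henceforth WWZ, reduced this task to finding a single function. Suppose that the bank reports a forecast $r$ of a risk measure $\rho$ and a forecast $z$ of an auxiliary statistic $\phi$. A \emph{backtest e-statistic} is a non-negative function $e(x,r,z)$ of the realized loss $x$. Its mean is at most $1$ when the reports are truthful, and it exceeds $1$ whenever $r$ is too small, whichever $z$ is reported. Betting on such a function gives a test that is valid at every stopping time.

The central results of WWZ concern the Expected Shortfall (ES), with the Value-at-Risk (VaR) as auxiliary statistic. Their Theorem 1 shows that
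\begin{equation}\label{eq:eES}
e^{\ES}_p(x,r,z)=\frac{(x-z)_+}{(1-p)(r-z)}
\end{equation}
is a backtest e-statistic for $(\ES_p,\VaR_p)$. Their Theorem 5 shows that any other one that is increasing in $x$ lies below a mixture of $e_p^{\ES}$ and $1$. Both theorems fix $\rho$ and $\phi$ in advance. They do not say which other risk measures can be backtested in this way, or whether a different auxiliary forecast would serve better. WWZ name the extension to further risk measures as an open direction.

We let $\rho$, $\phi$ and $e$ all vary and obtain four results; Table \ref{tab:comp} places the two characterizations next to earlier work. First, we give a backtest e-statistic with one auxiliary forecast for every generalized Haezendonck--Goovaerts (HG) risk measure (Theorem \ref{th:exist} in Section \ref{sec:setting}). Second, for every convex risk measure and every kind of auxiliary information, we show that there is only one candidate for a backtest e-statistic, and we determine when the candidate works (Theorem \ref{th:unique} in Section \ref{sec:char}). For ES, this removes the monotonicity assumption of WWZ, turns their bound into an identity, and shows that every usable auxiliary forecast reveals VaR. Third, and this is the main result, we prove that the generalized HG risk measures are the \emph{only} coherent risk measures that have a backtest e-statistic with one auxiliary forecast (Theorem \ref{th:main}). The sole regularity assumption is that $\phi(aX)$ is continuous in $a>0$. Fourth, for iid losses we show that the resulting backtests detect persistent underestimation at the best possible rate, even if the bank chooses its auxiliary forecasts strategically (Theorem \ref{th:growth} in Section \ref{sec:betting}).

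Section \ref{sec:example} explains the main idea by an example. Theorem \ref{th:exist} is proved where it is stated, and the longer proofs are in Appendix \ref{app:proofs}.

\begin{table}[t]
\centering\small
\caption{Results on backtest e-statistics}\label{tab:comp}
\medskip
\begin{tabular}{llll}
\toprule
Result & Risk measure & Auxiliary forecast & Conclusion\\
\midrule
WWZ, Theorems 1, 5 & ES & VaR & existence; bound on increasing $e$\\
OD26, Lemma 3.7 & Bayes risks & the Bayes act & sufficient condition\\
Theorem \ref{th:unique} & all convex & arbitrary & exact criterion; formula for $e$\\
Theorem \ref{th:main} & all coherent & one real number & explicit classification\\
\bottomrule
\end{tabular}

\medskip
\emph{Notes:} OD26 is \citet{OD}. Theorem \ref{th:unique} concerns distributions of full support.
\end{table}

\subsection{Related literature}

The closest work after WWZ is \citet{OD}. They construct a backtest e-statistic for every Bayes pair whose loss function is bounded below for each action, and they revisit uniqueness for $(\ES,\VaR)$. \citet{WY} backtest ES without VaR forecasts by assuming iid losses or an AR--GARCH structure. \citet{LRR} and \citet{C24,C26} describe all e-variables, and their sequential counterparts, for hypotheses given by moment constraints. For the fixed pair $(\ES,\VaR)$, their theory offers another route to e-statistics that are not increasing. In our problem the null hypothesis is itself unknown, because $\rho$ and $\phi$ are.

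The requirement that a wrong auxiliary forecast cannot help the bank goes back to the ridge backtests of \citet{AS}. Classification results exist for related notions. Expectiles are the only elicitable coherent risk measures \citep{Weber,Ziegel}. Mixtures of ES and the mean are the only coherent risk measures that are minimal expected losses with a translation-equivariant scalar minimizer \citep{EMWW}. \citet{FK} bound from below the number of parameters needed to elicit a Bayes risk, and our Corollaries \ref{cor:ES}(ii) and \ref{cor:spectral} are backtesting analogues of their results.

The risk measures in our classification are not new. They originate in \citet{HG} and \citet{GKDT}; see \citet{BRG} for the associated Orlicz quantiles. In the generality needed here, they are the convex approximations of chance constraints in \citet{NS}. The candidate in Theorem \ref{th:unique} is a normalized influence function, and its convexity is akin to the link between risk aversion and local utility in \citet{Machina}. Theorem \ref{th:growth} uses mixtures of betting rules with side information \citep{CO} and the Kullback--Leibler duality of \citet{HT}, which \citet{AKJ} developed for ES. Optimal growth for a fixed null hypothesis is studied by \citet{WSJ}.

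\section{An illustrative example}\label{sec:example}

Fix $p\in(0,1)$ and consider the second-moment risk measure of \citet{Krokhmal},
\[
\rho(X)=\min_{z\in\R}\left\{z+\left(\frac{\E[(X-z)_+^2]}{1-p}\right)^{1/2}\right\}.
\]
For $z<r$, the expression in braces is at most $r$ if and only if
\[
\E\left[\frac{(X-z)_+^2}{(1-p)(r-z)^2}\right]\le1 .
\]
This inequality holds if $r\ge\rho(X)$ and $z$ is the minimizer. It fails for every $z$ if $r<\rho(X)$. The integrand therefore behaves as a backtest e-statistic should.

Write $s=r-z$. Both this e-statistic and \eqref{eq:eES} are functions of $(x-r)/s$ alone. Thus the auxiliary forecast does one thing: it gives the unit in which the excess $x-r$ is measured. Our main theorem says that this is the only possibility. A coherent risk measure has no unit of its own, so the auxiliary forecast must supply one, and a single number cannot also describe a continuously varying shape. For instance, the average of ES at two different levels needs two auxiliary forecasts.

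\section{Risk measures and backtest e-statistics}\label{sec:setting}

\subsection{Risk measures}

We work on an atomless probability space. Let $\Psi:[0,\infty)\to[0,\infty)$ be convex and unbounded with $\Psi(0)=0$. The space of losses is the Orlicz heart
\[
\X=\{X:\E[\Psi(c|X|)]<\infty\text{ for all }c>0\}
\]
with the Luxemburg norm. The choice $\Psi(x)=x^q$, $q\in[1,\infty)$, gives $L^q$. Let $\M$ be the set of distributions of elements of $\X$, and let $\X^\circ$ be the set of $X\in\X$ whose distribution has support $\R$. We write $F_X$ for the distribution function and $Q_X(t)=\VaR_t(X)$ for the left quantile function, so that $\ES_p(X)=(1-p)^{-1}\int_p^1Q_X(t)\dd t$. The words increasing and decreasing are used in the weak sense.

All functionals on $\X$ are law invariant, and we also regard them as functionals on $\M$. A \emph{convex risk measure} is an increasing convex map $\rho:\X\to\R$ with $\rho(X+c)=\rho(X)+c$ for $c\in\R$. It is \emph{coherent} if also $\rho(aX)=a\rho(X)$ for $a>0$. It is \emph{quasi-concave on $\M$} if $\rho((1-t)F+tG)\ge\min\{\rho(F),\rho(G)\}$ for all $F,G\in\M$ and $t\in[0,1]$. We use three standard facts.
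\begin{enumerate}
\item[(F1)] A convex risk measure is norm continuous. At every $X\in\X$ there is $\xi\ge0$ with $\E[\xi]=1$ such that, for all $Y\in\X$, $\xi Y$ is integrable and $\rho(Y)\ge\rho(X)+\E[\xi(Y-X)]$ \citep{CL}.
\item[(F2)] A convex risk measure satisfies $\rho(\E[Y|\mathcal G])\le\rho(Y)$ for bounded $Y$ and every sub-$\sigma$-algebra $\mathcal G$ \citep[Section 4.5]{FS}.
\item[(F3)] Dominated almost sure convergence in $\X$ implies norm convergence. Hence simple random variables are dense, and for each $Y\in\X$ there are finite $\sigma$-algebras $\mathcal G_n$ with $\E[Y|\mathcal G_n]\to Y$ in norm.
\end{enumerate}

\subsection{Backtest e-statistics}

The next definition is that of WWZ, except that the auxiliary statistic $\phi:\M\to\mathcal Z$ may take values in any set. We write $\psi=(\rho,\phi)$.

\begin{definition}[Backtest e-statistics]
A function $e:\R\times\R\times\mathcal Z\to[0,\infty]$, Borel in its first argument, is a \emph{backtest e-statistic} for $\psi$ if
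\begin{enumerate}[(a)]
\item $\E[e(X,r,\phi(X))]\le1$ for all $X\in\X$ and $r\ge\rho(X)$;
\item $\E[e(Y,r,z)]>1$ for all $(r,z)\in\psi(\M)$ and $Y\in\X$ with $\rho(Y)>r$.
\end{enumerate}
It is \emph{monotone} if it is decreasing in $r$.
\end{definition}

The e-statistics that we construct with $\mathcal Z=\R^k$ are jointly Borel, as WWZ require.

\subsection{Generalized Haezendonck--Goovaerts risk measures}

Let $\HH$ be the set of increasing convex functions $f:\R\to[0,\infty)$ such that $\inf f=0$, $f(0)>1$, and $\E[f(X)]<\infty$ for all $X\in\X$. For $f\in\HH$, define the \emph{generalized HG risk measure} $\rho_f$ and its \emph{scale} $s_f$ by
\begin{align}
\rho_f(X)&=\inf\left\{r\in\R:\E\left[f\left(\frac{X-r}{s}\right)\right]\le1\text{ for some }s>0\right\},\label{eq:rhof}\\
s_f(X)&=\sup\left\{s>0:\E\left[f\left(\frac{X-\rho_f(X)}{s}\right)\right]\le1\right\},\qquad\sup\varnothing=0.\nonumber
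\end{align}
For $s>0$ let
\[
e_f(x,r,s)=f\left(\frac{x-r}{s}\right).
\]
For $s\le0$, let $e_f(x,r,s)$ equal $1$ if $x\le r$ and $\infty$ if $x>r$.

\begin{example}[ES]\label{ex:ES}
Let $f(y)=(1+y)_+/(1-p)$. With $z=r-s$, the inequality in \eqref{eq:rhof} reads $z+\E[(X-z)_+]/(1-p)\le r$. The left-hand side has minimum $\ES_p(X)$, and its smallest minimizer is $\VaR_p(X)$ \citep{RU}. Hence $\rho_f=\ES_p$, $s_f=\ES_p-\VaR_p$, and $e_f(x,r,r-z)=e_p^{\ES}(x,r,z)$ for $z\le r$, with the conventions $0/0=1$ and $a/0=\infty$ for $a>0$.
\end{example}

\begin{example}[Classical HG risk measures]
Let $f(y)=\Phi((1+y)_+)/(1-p)$ for a finite Young function $\Phi$ with $\Phi(1)=1$, and take $\Psi=\Phi$. Then $\rho_f$ is the usual HG risk measure at level $p$. Power functions $\Phi$ give the higher-moment risk measures, including the one in Section \ref{sec:example}.
\end{example}

\begin{example}[Entropic VaR]
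Let $f(y)=\exp(y)/(1-p)$ and $\Psi(x)=\exp(x)-1$. Then $\rho_f(X)=\inf_{s>0}s\log(\E[\exp(X/s)]/(1-p))$ is the entropic VaR of \citet{AJ}.
\end{example}

The coherence of $\rho_f$ is essentially known. We include it because the same argument gives the e-statistic.

\begin{theorem}\label{th:exist}
For every $f\in\HH$, $\rho_f$ is a coherent risk measure, $s_f$ is finite with $s_f(aX+b)=as_f(X)$ for $a>0$ and $b\in\R$, and $e_f$ is a monotone backtest e-statistic for $(\rho_f,s_f)$.
\end{theorem}

\begin{proof}
The map $r\mapsto\E[f(X-r)]$ is continuous and decreases from $\infty$ to $0$. Hence $m(X)=\min\{r:\E[f(X-r)]\le1\}$ is finite, and it is a convex risk measure because $f$ is increasing and convex. We have $\rho_f(X)=\inf_{s>0}s\,m(X/s)$. Let $\beta>0$ satisfy $f(-\beta)=1$. Jensen's inequality gives
\begin{equation}\label{eq:coercive}
s\,m(X/s)\ge\E[X]+\beta s,
\end{equation}
so $\rho_f$ is finite. The map $(X,s)\mapsto s\,m(X/s)$ is jointly convex and positively homogeneous, and it is increasing and cash additive in $X$. Thus $\rho_f$ is coherent, and the formula for $s_f(aX+b)$ follows.

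The set defining $s_f(X)$ is the set of minimizers of the continuous function $s\mapsto s\,m(X/s)$ on $(0,\infty)$. If it is non-empty, it has a largest element by \eqref{eq:coercive}, and so $\E[e_f(X,\rho_f(X),s_f(X))]\le1$. If it is empty, there are $s_n\to0$ and $r_n\to\rho_f(X)$ with $\E[f((X-r_n)/s_n)]\le1$. Fatou's lemma then gives $X\le\rho_f(X)$ almost surely, and $\E[e_f(X,\rho_f(X),0)]=1$. Since $e_f$ is decreasing in $r$, property (a) follows.

Finally, let $\rho_f(Y)>r$. For $s>0$, we have $\E[e_f(Y,r,s)]>1$ by \eqref{eq:rhof}. For $s=0$ this mean is infinite, because $\p(Y>r)>0$.
\end{proof}

\section{Characterizing backtest e-statistics}\label{sec:char}

\subsection{Arbitrary auxiliary information}

We first separate the e-statistic from the way the auxiliary information is encoded.

\begin{definition}[Certificates]
A Borel function $g:\R\to[0,\infty]$ is a \emph{certificate at level $r$} if every $Y\in\X$ with $\E[g(Y)]\le1$ satisfies $\rho(Y)\le r$. It is a \emph{certificate for $X$} if it is a certificate at level $\rho(X)$ and $\E[g(X)]\le1$.
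\end{definition}

If $e$ is a backtest e-statistic for $\psi$, then $e(\cdot,\psi(X))$ is a certificate for $X$. Our necessity results use no other property of $e$.

Let $\rho$ be a convex risk measure. A \emph{spectrum of $\rho$ at $X$} is an increasing right-continuous function $\sigma:(0,1)\to[0,\infty)$ with integral $1$ such that, for all $Y\in\X$, $\sigma Q_Y$ is integrable and
\begin{equation}\label{eq:spectrum}
\rho(Y)\ge\rho(X)+\int_0^1\sigma(t)(Q_Y(t)-Q_X(t))\dd t .
\end{equation}
The right quantile function of $\xi$ in (F1) is a spectrum. To see this, apply (F1) to a copy of $Y$ that is comonotonic with $\xi$, and use the Hardy--Littlewood inequality $\E[\xi X]\le\int_0^1\sigma Q_X$. For $X\in\X^\circ$ and a spectrum $\sigma$ at $X$, put
\begin{equation}\label{eq:w}
\kappa_X=\int_\R\sigma(F_X(y))(1-F_X(y))\dd y\in(0,\infty],\qquad
w_X(x)=\frac1{\kappa_X}\int_{-\infty}^x\sigma(F_X(y))\dd y,
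\end{equation}
where $w_X$ is defined only if $\kappa_X<\infty$. In that case $w_X$ is increasing and convex, $\inf w_X=0$, and $\E[w_X(X)]=1$.

\begin{theorem}[Backtest e-statistics for convex risk measures]\label{th:unique}
Let $\rho$ be a convex risk measure.
\begin{enumerate}[(i)]
\item Let $g$ be a certificate for $X\in\X^\circ$, and let $h=1-\inf g$. Then $h\in(0,1]$, and $\kappa_X<\infty$ for every spectrum at $X$. The function $1-h+hw_X$ is the greatest increasing convex minorant of $g$, and
\[
g(X)=1-h+h\,w_X(X)\quad\text{almost surely}.
\]
Moreover, $w_X$ is itself a certificate for $X$.
\item Every $X\in\X^\circ$ has a certificate if and only if $\rho$ is quasi-concave on $\M$ and every $X\in\X^\circ$ has a spectrum with $\kappa_X<\infty$.
\end{enumerate}
\end{theorem}

By part (i), $w_X$ can be recovered from any certificate for $X$, so it does not depend on the spectrum. Consequently, if $\psi$ has a backtest e-statistic, then
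\begin{equation}\label{eq:factor}
X,Y\in\X^\circ\text{ and }\psi(X)=\psi(Y)\quad\Longrightarrow\quad w_X=w_Y .
\end{equation}
Conversely, under the conditions in part (ii), a bank whose loss lies in $\X^\circ$ can report its whole distribution and be tested with $w_X(x-r+\rho(X))$. This function has mean at most $1$ under $F_X$ when $r\ge\rho(X)$, and it is a certificate at level $r$.

\begin{example}[Risk measures with no backtest e-statistic]
For $t\in(0,1]$, the risk measure $t\E+(1-t)\ES_p$ has a spectrum bounded below by $t$, so $\kappa_X=\infty$. Next consider the adjusted ES $\max\{\ES_p,\ES_q-c\}$ of \citet{BMW}, with $p<q$ and $c>0$. At a continuously distributed $X\in\X^\circ$ where the two terms are equal, their spectra give different functions $w_X$. Neither risk measure has a backtest e-statistic, whatever auxiliary information is supplied.
\end{example}

For ES, formula \eqref{eq:w} gives \eqref{eq:eES}. This yields a stronger form of Theorem 5 of WWZ, as far as that theorem concerns backtest e-statistics.

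\begin{corollary}[Backtest e-statistics for ES]\label{cor:ES}
Let $p\in(0,1)$.
\begin{enumerate}[(i)]
\item If $e$ is a backtest e-statistic for $(\ES_p,\VaR_p)$, then for all $z<r$ there is $h(r,z)\in(0,1]$ such that
\[
e(x,r,z)=1-h(r,z)+h(r,z)\,e_p^{\ES}(x,r,z)\quad\text{for every }x\in\R.
\]
\item If $e$ is a backtest e-statistic for $\psi=(\ES_p,\phi)$ with an arbitrary $\phi$, then $\VaR_p$ is a function of $\psi$ on $\X^\circ$. For each $X\in\X^\circ$ there is $h\in(0,1]$ with $e(X,\psi(X))=1-h+h\,e_p^{\ES}(X,\ES_p(X),\VaR_p(X))$ almost surely.
\end{enumerate}
\end{corollary}

\subsection{One auxiliary forecast}

A real number can encode an entire distribution in its digits, so counting auxiliary forecasts requires some regularity. We call $\phi:\M\to\R$ \emph{scale-continuous} if $a\mapsto\phi(aX)$ is continuous on $(0,\infty)$ for each $X\in\X^\circ$. This covers every statistic that is positively homogeneous of some degree, such as a quantile, a moment or $s_f$, and every continuous function of finitely many such statistics. Nothing is assumed about how $\phi$ depends on the shape of the distribution.

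\begin{theorem}[Backtest e-statistics for coherent risk measures]\label{th:main}
For a coherent risk measure $\rho$, the following are equivalent.
\begin{enumerate}[(i)]
\item There is a scale-continuous $\phi:\M\to\R$ such that $(\rho,\phi)$ has a backtest e-statistic.
\item $\rho=\rho_f$ for some $f\in\HH$.
\end{enumerate}
In this case $f$ is unique up to replacing it by $f(\cdot/a)$ with $a>0$. Moreover, let $e$ be a backtest e-statistic for $\psi=(\rho_f,\phi)$ with an arbitrary $\phi$. Then $s_f$ is a function of $\psi$ on $\X^\circ$, and for each $X\in\X^\circ$ there is $h\in(0,1]$ with
\[
e(X,\psi(X))=1-h+h\,f\left(\frac{X-\rho_f(X)}{s_f(X)}\right)\quad\text{almost surely}.
\]
\end{theorem}

A constant $\phi$ is scale-continuous, and $\rho_f$ alone does not determine $s_f$. Hence no coherent risk measure on $\X$ has a backtest e-statistic without auxiliary information, and Theorem \ref{th:main} lists those that need the least.

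\begin{remark}
For $f\in\HH$ we have $f(y)\ge(f(0)+f'_+(0)y)_+$, where $f'_+$ is the right derivative. Thus $\rho_f\ge\ES_p$ with $p=1-1/f(0)$, as observed by \citet{NS}. By Theorem \ref{th:main}, every coherent risk measure satisfying (i) is at least as conservative as some ES.
\end{remark}

For spectral risk measures we can count auxiliary forecasts in every dimension. A coherent risk measure is \emph{spectral} if $\rho(X)=\int_0^1\sigma Q_X$ for a single spectrum $\sigma$ and all $X\in\X$. Call $\phi:\M\to\R^k$ \emph{continuous} if $\phi(X_n)\to\phi(X)$ whenever $X_n,X\in\X^\circ$ and $X_n-X\to0$ uniformly.

\begin{corollary}[Spectral risk measures]\label{cor:spectral}
A spectral risk measure has a backtest e-statistic with some continuous $\phi:\M\to\R^k$ if and only if it is a convex combination of $\ES_p$ at no more than $k$ levels $p\in(0,1)$. For $k=1$, continuity may be replaced by scale-continuity.
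\end{corollary}

\begin{remark}
Scale-continuity cannot be dropped from Theorem \ref{th:main}. By Corollary \ref{cor:spectral}, $(\ES_p+\ES_q)/2$ with $p\ne q$ is not of the form $\rho_f$. Yet it has a backtest e-statistic with $\phi=\iota(\VaR_p,\VaR_q)$, where $\iota:\R^2\to\R$ is a Borel isomorphism.
\end{remark}

\section{Choosing the betting process}\label{sec:betting}

Fix $f\in\HH$. Let the losses $(L_t)_{t\ge1}$ be adapted to a filtration $(\mathcal F_t)_{t\ge0}$, and let the forecasts $(r_t,s_t)\in\R\times[0,\infty)$ be $\mathcal F_{t-1}$-measurable. The null hypothesis is
\[
H_0:\quad r_t\ge\rho_f(L_t|\mathcal F_{t-1})\ \text{ and }\ s_t=s_f(L_t|\mathcal F_{t-1})\quad\text{for all }t .
\]
Let $\ell_1,\ell_2,\dots$ enumerate the right-continuous step functions from $[0,\infty)$ to $(0,1)\cap\mathbb Q$ that have finitely many jumps, all at rational points. Define $M_0=1$ and
\[
M_T=\sum_{j=1}^\infty2^{-j}\prod_{t=1}^T\bigl(1-\ell_j(s_t)+\ell_j(s_t)\,e_f(L_t,r_t,s_t)\bigr).
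\]
This amounts to betting a wealth-weighted average of the fractions $\ell_j(s_t)$ at time $t$. By Theorem \ref{th:exist}, $M$ is a non-negative supermartingale under $H_0$, and Ville's inequality gives $\p(\sup_TM_T\ge1/\alpha)\le\alpha$. For ES with VaR forecasts $z_t\le r_t$, put $s_t=r_t-z_t$. By Example \ref{ex:ES} and Theorem 1 of WWZ, $M$ is then a supermartingale under their null hypothesis too.

For iid losses, Theorem 3(ii) of WWZ gives asymptotic power one if the forecasts take finitely many values or converge. The next result allows any auxiliary forecasts and identifies the optimal rate. We write $\KL$ for the Kullback--Leibler divergence.

\begin{theorem}\label{th:growth}
Suppose that each $L_t$ has distribution $G\in\M$ and is independent of $\mathcal F_{t-1}$. Let $r<\rho_f(G)$ and
\[
K=\inf\{\KL(G\|F):F\in\M,\ \rho_f(F)\le r\}.
\]
\begin{enumerate}[(i)]
\item We have $0<K<\infty$. For all predictable forecasts with $r_t\le r$ for every $t$,
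\[
\liminf_{T\to\infty}\frac1T\log M_T\ge K\quad\text{almost surely}.
\]
\item Let $\phi$ be any auxiliary statistic. For each $T$, let $M'_T$ be a non-negative function of the first $T$ losses and forecasts, Borel in the losses. Assume that $M_T'$ has mean at most $1$ whenever the losses are iid with a distribution $F\in\M$ satisfying $\rho_f(F)\le r$ and all forecasts equal $(r,\phi(F))$. Then, for each $\epsilon>0$, there is a constant forecast $(r,z)$ under which $\limsup_TT^{-1}\log M'_T\le K+\epsilon$ almost surely.
\end{enumerate}
\end{theorem}

Thus a regulator cannot guarantee faster growth by asking for more auxiliary information, or by requiring validity only for iid losses.

\section{Concluding remarks}

The e-backtest of ES belongs to a family indexed by one convex function. This family exhausts the coherent risk measures that have a backtest e-statistic with one scale-continuous auxiliary forecast, and ES is its only spectral member. Once the risk measure is chosen, both the e-statistic and the information that the bank must disclose are determined.

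Our results have three limitations. The model space contains losses that are unbounded in both directions, and a known bound on gains allows further examples, such as the mean. The growth result assumes iid losses, although validity does not. Finally, Theorem \ref{th:unique} applies to any number of auxiliary forecasts, but for two or more we have an explicit classification only among spectral risk measures. Extending it to all coherent risk measures remains open here.

\appendix

\section{Omitted proofs}\label{app:proofs}

A loss $X\in\X$ belongs to $\X^\circ$ if and only if $F_X$ is strictly increasing. Equivalently, $Q_X$ is continuous and unbounded in both directions. Fix some $N\in\X^\circ$; for instance, mix the uniform distributions on $[-n,n]$ with weights proportional to $2^{-n}/(1+\Psi(n^2))$. For $F\in\M$, let $F^\epsilon$ be the convolution of $F$ with the distribution of $\epsilon N$. Then $F^\epsilon\in\M$ has full support, and by (F1),
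\begin{equation}\label{eq:smooth}
\rho(F^\epsilon)\to\rho(F)\quad\text{as }\epsilon\downarrow0
\end{equation}
for every convex risk measure $\rho$.

The proof of Theorem \ref{th:unique} uses the following observation twice.

\begin{lemma}\label{lem:strict}
Let $v:\R\to[0,\infty)$ be increasing and convex with $\inf v<1$. If $\E[v(Y)]\le1$, then $\E[v(Y-\epsilon)]<1$ for every $\epsilon>0$.
\end{lemma}

\begin{proof}
This is clear if $v(Y)<1$ almost surely. Otherwise the event $\{v(Y)\ge1\}$ has positive probability. On this event $v(Y-\epsilon)<v(Y)$, because an increasing convex function can be constant on a non-degenerate interval only at its infimum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:unique}]
(i) Write $r=\rho(X)$, $F=F_X$ and $Q=Q_X$. Define
\[
v(x)=\inf\{\E[g(S)]:S\text{ is simple and }\E[S]\ge x\}.
\]
Since $\E[g(X)]\le1$, the function $g$ is finite on a dense set, and so $v$ is finite. It is increasing, satisfies $\inf g\le v\le g$, and is convex because mixtures of finitely supported distributions are finitely supported. By Jensen's inequality, it is the greatest increasing convex minorant of $g$.

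\emph{Step 1: $v$ is a certificate at level $r$.} A large constant $y$ has $\rho(y)>r$, and hence $g(y)>1$. Since $X$ takes such values with positive probability and $\E[g(X)]\le1$, we get $\inf v=\inf g<1$. Thus $h\in(0,1]$.

Let $Y$ be simple with $\E[v(Y)]<1$. On each event $\{Y=y\}$ of positive probability, realize a distribution that nearly attains the infimum defining $v(y)$. This gives a simple $Y'$ with $\E[Y'|Y]\ge Y$ and $\E[g(Y')]<1$. By (F2),
\[
\rho(Y)\le\rho(\E[Y'|Y])\le\rho(Y')\le r.
\]
For general $Y\in\X$ with $\E[v(Y)]<1$, take $Y_n=\E[Y|\mathcal G_n]$ as in (F3). Jensen's inequality gives $\E[v(Y_n)]<1$, so $\rho(Y)=\lim_n\rho(Y_n)\le r$. Finally, if $\E[v(Y)]\le1$, then Lemma \ref{lem:strict} gives $\rho(Y-\epsilon)\le r$ for all $\epsilon>0$. Hence $\rho(Y)\le r$.

\emph{Step 2: $g(X)=v(X)$ almost surely.} Let $\sigma$ be any spectrum at $X$. Choose a uniform random variable $U$ with $X=Q(U)$ almost surely, and put $\xi=\sigma(U)$. For bounded $H$, \eqref{eq:spectrum} and the Hardy--Littlewood inequality give $\rho(X+H)\ge r+\E[\xi H]$. By Step 1,
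\begin{equation}\label{eq:perturb}
\E[\xi H]>0\quad\Longrightarrow\quad\E[v(X+tH)]>1\text{ for all }t>0 .
\end{equation}
Let $\mathcal A$ be the class of events on which $X$ is bounded, and let $\mathcal A_+$ consist of those $A\in\mathcal A$ with $\E[\xi\id_A]>0$. It contains $\{|X|\le n\}$ for large $n$. Taking $H=\id_A$ with $A\in\mathcal A_+$ and letting $t\downarrow0$ gives $\E[v(X)]\ge1$. Since $v\le g$ and $\E[g(X)]\le1$, we conclude that $\E[v(X)]=1$ and $g(X)=v(X)$ almost surely.

\emph{Step 3: identification of $v$.} Let $v'_-$ and $v'_+$ be the one-sided derivatives of $v$. Take $A\in\mathcal A_+$, $B\in\mathcal A$ and $a>\E[\xi\id_B]/\E[\xi\id_A]$, and put $H=a\id_A-\id_B$. By \eqref{eq:perturb} and Step 2, the right derivative of $t\mapsto\E[v(X+tH)]$ at $0$ is non-negative. Directional derivatives of a convex function are sublinear in the direction, so bounded convergence gives
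\[
0\le a\,\E[v'_+(X)\id_A]-\E[v'_-(X)\id_B].
\]
Put $c=\inf_{A\in\mathcal A_+}\E[v'_+(X)\id_A]/\E[\xi\id_A]\in[0,\infty)$. Taking the infimum over $a$ and $A$ gives the first inequality in
\[
\E[v'_-(X)\id_B]\le c\,\E[\xi\id_B]\le\E[v'_+(X)\id_B],\qquad B\in\mathcal A,
\]
and the second follows from the definition of $c$ and $v_+'\ge0$. Hence $v'_-(X)\le c\xi\le v'_+(X)$ almost surely. In other words,
\[
v'_-(Q(t))\le c\,\sigma(t)\le v'_+(Q(t))\quad\text{for almost every }t\in(0,1).
\]
Fix $y\in\R$, and let $t$ decrease strictly to $F(y)$ through such points. Then $Q(t)>y$, and $Q(t)\to y$ because $X$ has full support. Both outer terms tend to $v'_+(y)$. Therefore $v'_+(y)=c\,\sigma(F(y))$ for all $y$, and
\[
v(x)=1-h+c\int_{-\infty}^x\sigma(F(y))\dd y .
\]
We have $c>0$, since $\inf v<1=\E[v(X)]$. Taking expectations at $X$ gives $h=c\kappa_X$. Thus $\kappa_X<\infty$ and $v=1-h+hw_X$. Since $\E[w_X(Y)]\le1$ is equivalent to $\E[v(Y)]\le1$, the function $w_X$ is a certificate for $X$.

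(ii) Suppose that every $X\in\X^\circ$ has a certificate. Then $\kappa_X<\infty$ by (i). If quasi-concavity fails, some mixture $F$ of $G_1,G_2\in\M$ satisfies $\rho(F)<\min_i\rho(G_i)$. By \eqref{eq:smooth}, the same holds for $F^\epsilon,G_1^\epsilon,G_2^\epsilon$ when $\epsilon$ is small. A certificate for $F^\epsilon$ has mean greater than $1$ under both $G_i^\epsilon$, hence under their mixture $F^\epsilon$. This is a contradiction.

Conversely, assume the two conditions. Fix $X\in\X^\circ$ and a spectrum $\sigma$ with $\kappa_X<\infty$, and write $r=\rho(X)$, $F=F_X$ and $w=w_X$. Suppose that $w$ is not a certificate for $X$. Then some $Y\in\X$ has $\E[w(Y)]\le1$ and $\rho(Y)>r$. By Lemma \ref{lem:strict}, (F3) and Jensen's inequality, we may assume that $Y$ is simple and $\E[w(Y)]<1$. Replace each atom $y$ of $Y$ by the distribution $F$ conditioned on $(y-\delta,y+\delta)$. This moves $Y$ by at most $\delta$. For small $\delta$, we obtain $G\in\M$ and $C<\infty$ such that
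\[
G\le CF\text{ as measures},\qquad\rho(G)>r,\qquad\int w\dd G<1 .
\]
For $0<t\le1/C$, $F_t=F+t(F-G)$ is a probability measure dominated by $(1+t)F$, so $F_t\in\M$. Let $\Sigma(u)=\int_0^u\sigma$. By \eqref{eq:spectrum} and Fubini's theorem,
\[
\frac{\rho(F_t)-r}{t}\ge\int_\R\frac{\Sigma(F(y))-\Sigma(F_t(y))}{t}\dd y,
\]
and the integral converges absolutely. Since $\Sigma$ is convex, the integrand increases as $t\downarrow0$. Its limit is $\sigma(F(y))(G(y)-F(y))$ for all but countably many $y$, because $F$ is strictly increasing and $\sigma$ has at most countably many jumps. By monotone convergence, the integral tends to
\[
\int_\R\sigma(F(y))(G(y)-F(y))\dd y=\kappa_X\left(1-\int w\dd G\right)>0 .
\]
Hence $\rho(F_t)>r$ for small $t$. But $F=(F_t+tG)/(1+t)$ and $\rho(F)=r$, which contradicts quasi-concavity.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ES}]
The function $\id_{[p,1)}/(1-p)$ is a spectrum of $\ES_p$ at every $X$. For $X\in\X^\circ$, \eqref{eq:w} gives $\kappa_X=\ES_p(X)-\VaR_p(X)$ and $w_X=e_p^{\ES}(\cdot,\ES_p(X),\VaR_p(X))$. The largest zero of $w_X$ is $\VaR_p(X)$. Part (ii) now follows from Theorem \ref{th:unique}(i) and \eqref{eq:factor}.

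For (i), fix $z<r$ and $x\in\R$. Choose $G_0\in\M$ with support $(-\infty,z]$, and $G_1\in\M$ with support $[z,\infty)$ and mean $r$, such that one of them has an atom at $x$. A loss $X$ with distribution $pG_0+(1-p)G_1$ lies in $\X^\circ$ and satisfies $\VaR_p(X)=z$, $\ES_p(X)=r$ and $\p(X=x)>0$. Theorem \ref{th:unique}(i) gives the identity at $x$ with $h(r,z)=1-\inf_ye(y,r,z)$, which does not depend on $x$.
\end{proof}

The next proof uses the theorem of \citet{Sier}: if $[0,1]$ is the union of countably many pairwise disjoint closed sets, then only one of them is non-empty.

\begin{proof}[Proof of Theorem \ref{th:main}]
Theorem \ref{th:exist} shows that (ii) implies (i). Call a certificate \emph{normalized} if it is finite, increasing and convex with infimum $0$. By Theorem \ref{th:unique}(i), if $X\in\X^\circ$ has a certificate, then $w_X$ is its only normalized certificate. We also note that, for a non-constant continuous $f$ and $a,b>0$,
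\begin{equation}\label{eq:free}
f(\cdot/a)=f(\cdot/b)\quad\Longrightarrow\quad a=b .
\end{equation}
Indeed, if $a<b$, iteration gives $f(x)=f((a/b)^nx)\to f(0)$ for every $x$.

Assume (i), and let $\mathcal S=\{X\in\X^\circ:\rho(X)=0\}$. Since $\rho$ is positively homogeneous, $w_X(\cdot/a)$ is a certificate at level $0$ for all $X\in\mathcal S$ and $a>0$. In particular, $w_{aX}=w_X(\cdot/a)$. Call $X,Y\in\mathcal S$ \emph{equivalent} if $w_Y=w_X(\cdot/a)$ for some $a>0$. We show that there is only one equivalence class.

\emph{Step 1: $w_X(0)>1$ for $X\in\mathcal S$.} Otherwise, convexity gives
\[
\E[w_X(X/2)]\le\frac{w_X(0)+\E[w_X(X)]}{2}\le1.
\]
Then $w_X(\cdot/2)$ is a normalized certificate for $X$, so it equals $w_X$. This contradicts \eqref{eq:free}.

\emph{Step 2: there are at most countably many classes.} For $X\in\mathcal S$, the map $a\mapsto\phi(aX)$ is continuous, and it is injective by \eqref{eq:factor} and \eqref{eq:free}. Its image $I_X$ is therefore an interval of positive length. If $I_X$ meets $I_Y$, then \eqref{eq:factor} gives $w_{aX}=w_{bY}$ for some $a,b>0$, so $X$ and $Y$ are equivalent. Representatives of distinct classes thus have disjoint intervals, each containing a rational number.

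\emph{Step 3: each class is closed.} Let $f=w_Y$ for some $Y\in\mathcal S$. Suppose that $X_n,X\in\mathcal S$, $X_n\to X$ almost surely, and $w_{X_n}=f(\cdot/a_n)$. Then $\E[f(X_n/a_n)]=1$. Let $a\in[0,\infty]$ be a limit point of $(a_n)$, and apply Fatou's lemma along the corresponding subsequence. If $a=\infty$, we get $f(0)\le1$, contrary to Step 1. If $a=0$, the integrands tend to $\infty$ on $\{X>0\}$, which is impossible because this event has positive probability. Hence $0<a<\infty$ and $\E[f(X/a)]\le1$. So $f(\cdot/a)$ is a normalized certificate for $X$, and $w_X=f(\cdot/a)$. By \eqref{eq:free} the limit point is unique, so also $a_n\to a$.

\emph{Step 4: there is one class.} Let $X,Y\in\mathcal S$, and let $U$ be uniform. For $t\in[0,1]$, put
\[
Z_t=(1-t)Q_X(U)+tQ_Y(U),\qquad X_t=Z_t-\rho(Z_t).
\]
The quantile function of $Z_t$ is continuous and unbounded in both directions, so $X_t\in\mathcal S$. By (F1), $X_t$ is pointwise continuous in $t$. By Steps 2 and 3, the classes of the $X_t$ partition $[0,1]$ into countably many closed sets. By Sierpi\'nski's theorem, $X_0$ and $X_1$ are equivalent. They have the distributions of $X$ and $Y$, so $X$ and $Y$ are equivalent.

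\emph{Step 5: the representation.} Fix $f=w_X$ for one $X\in\mathcal S$. Each $f(\cdot/s)$ is a certificate at level $0$, so $\E[f((Y-r)/s)]\le1$ implies $\rho(Y)\le r$. Thus $\rho\le\rho_f$, with $\rho_f$ given by \eqref{eq:rhof}. By Step 4,
\begin{equation}\label{eq:attain}
\text{for each }Y\in\X^\circ\text{ there is }s>0\text{ with }\E[f((Y-\rho(Y))/s)]=1 .
\end{equation}
Hence $\rho=\rho_f$ on $\X^\circ$.

To see that $f\in\HH$, it remains to check integrability. Let $Y\in\X$. By (F3), there are $0<n_1<n_2<\dots$ tending to $\infty$ with $\|Y\id_{\{Y>n_k\}}\|\le2^{-k}$. Then $Z=\sum_kY\id_{\{Y>n_k\}}$ belongs to $\X$, and $Z\ge kY$ on $\{Y>n_k\}$. Applying \eqref{eq:attain} to the distribution $(F_Z+F_N)/2$ gives $r\in\R$ and $s>0$ with $\E[f((Z-r)/s)]\le2$. Choose $k\ge s+1$ with $n_k\ge|r|$. Then $(Z-r)/s\ge Y$ on $\{Y>n_k\}$, so $\E[f(Y)]\le f(n_k)+2$. Thus $f\in\HH$. By Theorem \ref{th:exist}, $\rho_f$ is a coherent risk measure, and \eqref{eq:smooth} extends the identity $\rho=\rho_f$ from $\X^\circ$ to $\X$. This proves (ii).

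For the remaining claims, let $\rho=\rho_f$ for any $f\in\HH$, and let $X\in\X^\circ$. Since $X$ is unbounded above, the proof of Theorem \ref{th:exist} shows that $s_f(X)>0$ and that $f((\cdot-\rho(X))/s_f(X))$ is a normalized certificate for $X$. It therefore equals $w_X$. This determines $f$ up to scale. The other two claims follow from Theorem \ref{th:unique}(i), \eqref{eq:factor} and \eqref{eq:free}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:spectral}]
Let $\rho=\sum_{i=1}^k\mu_i\ES_{p_i}$ be a convex combination, and take $\phi=(\VaR_{p_1},\dots,\VaR_{p_k})$. By the minimization formula in Example \ref{ex:ES},
\[
e(x,r,z)=\frac{\sum_i\mu_i(x-z_i)_+/(1-p_i)}{(r-\sum_i\mu_iz_i)_+}
\]
is a backtest e-statistic. This is the construction of \citet[Lemma 3.7]{OD}.

Conversely, let $\rho$ be spectral with spectrum $\sigma$, and suppose that $(\rho,\phi)$ has a backtest e-statistic with $\phi:\M\to\R^k$ continuous. Theorem \ref{th:unique} gives $\kappa_X<\infty$ for $X\in\X^\circ$, so $\sigma(0+)=0$. It remains to show that the measure $\mathrm d\sigma$ on $(0,1)$ has at most $k$ support points.

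Suppose that $t_0,\dots,t_k$ are distinct support points. Choose smooth functions $b_i$ with compact support in $(0,1)$ such that $b_i(t_j)=\id_{\{i=j\}}$ and $\int_0^1\sigma b_i=0$. The last condition can be met by adding a bump near $1$, where $\sigma>0$. For $\theta$ in a small ball around $0\in\R^{k+1}$, the function
\[
Q_\theta(t)=Q_N(t)+t+\sum_{i=0}^k\theta_ib_i(t)
\]
is a strictly increasing bijection from $(0,1)$ to $\R$; let $F_\theta$ be its inverse. With $U$ uniform, the losses $X_\theta=Q_\theta(U)\in\X^\circ$ all have the same risk.

Suppose that $\phi(X_\theta)=\phi(X_\eta)$. By \eqref{eq:factor} and \eqref{eq:w}, the functions $\sigma\circ F_\theta$ and $\sigma\circ F_\eta$ are proportional. They agree and are positive near $+\infty$, so they are equal. If $\theta_i<\eta_i$, then any $y\in(Q_\theta(t_i),Q_\eta(t_i))$ satisfies $F_\eta(y)<t_i<F_\theta(y)$. As $t_i$ is a support point, $\sigma(F_\eta(y))<\sigma(F_\theta(y))$, a contradiction. By symmetry, $\theta=\eta$. Thus $\theta\mapsto\phi(X_\theta)$ is a continuous injection from a ball in $\R^{k+1}$ to $\R^k$. This contradicts the Borsuk--Ulam theorem, by which a continuous map from a $k$-sphere to $\R^k$ identifies two antipodal points.

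If $k=1$ and $\phi$ is only scale-continuous, then $\rho=\rho_f$ by Theorem \ref{th:main}. We may then use $s_f$ in place of $\phi$ in the argument above, because $\theta\mapsto s_f(X_\theta)$ is continuous by Step 3 in the proof of that theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:growth}]
Let $L$ have distribution $G$. Since $\rho_f(G)>r$, we have $\p(L>r)>0$. For $s\in(0,\infty)$, put $W_s=e_f(L,r,s)$ and
\[
J(s)=\sup_{0<\lambda<1}\E[\log(1-\lambda+\lambda W_s)],\qquad J_*=\inf_{0<s<\infty}J(s).
\]
We have $1<\E[W_s]<\infty$. The objective is continuous in $\lambda$, and its right derivative at $0$ is $\E[W_s]-1$. Hence $0<J(s)\le\log\E[W_s]$. As $s\to\infty$, dominated convergence gives $\E[W_s]\to f(0)$, so $J_*\le\log f(0)$. Set $J(\infty)=\log f(0)$ and $J(0)=\infty$.

\emph{Step 1: a local bound.} Let $s_0\in[0,\infty]$ and $c<J(s_0)$. We claim that there are a neighbourhood $V$ of $s_0$ in $[0,\infty]$, a rational $\lambda\in(0,1)$ and a bounded Borel function $\zeta$ such that
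\begin{equation}\label{eq:local}
\E[\zeta(L)]>c,\qquad\zeta(x)\le\log(1-\lambda+\lambda e_f(x,r,s))\quad\text{for all }x\in\R\text{ and finite }s\in V.
\end{equation}
Let $u_V(x)$ be the infimum of $e_f(x,r,s)$ over finite $s\in V$; this is an increasing function of $x$. As $V$ shrinks to $s_0$, $u_V(x)$ increases to a limit. The limit is $e_f(x,r,s_0)$ if $0<s_0<\infty$, it is $f(0)$ if $s_0=\infty$, and it is $\infty$ for $x>r$ if $s_0=0$. In each case, monotone convergence gives a rational $\lambda$ and a neighbourhood $V$ with $\E[\log(1-\lambda+\lambda u_V(L))]>c$. Truncating this integrand at a high level gives $\zeta$.

Applying the claim with some $c>0$ at each $s_0$, and using the compactness of $[0,\infty]$, shows that $J_*>0$.

\emph{Step 2: $M$ grows at rate at least $J_*$.} Fix $c<J_*$. By compactness, $[0,\infty)$ can be partitioned into finitely many left-closed, right-open intervals with rational left endpoints, each contained in a neighbourhood satisfying \eqref{eq:local}. The corresponding values of $\lambda$ define one of the step functions $\ell_j$. Let $\zeta_i$ be the function belonging to the $i$-th interval, and let $i_t$ be the index of the interval containing $s_t$. Since $r_t\le r$ and $e_f$ is monotone,
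\[
\log M_T\ge-j\log2+\sum_{t=1}^T\zeta_{i_t}(L_t).
\]
The summands are uniformly bounded. Their conditional means given $\mathcal F_{t-1}$ exceed $c$, because $i_t$ is $\mathcal F_{t-1}$-measurable. The strong law for bounded martingale differences gives $\liminf_TT^{-1}\log M_T\ge c$ almost surely. Now let $c\uparrow J_*$ along a sequence.

\emph{Step 3: $J_*=K$.} Suppose that $F\in\M$ satisfies $\rho_f(F)\le r$ and $\KL(G\|F)<\infty$. Then $F$ gives positive mass to $(r,\infty)$, so $s=s_f(F)>0$ and $\int e_f(x,r,s)\dd F(x)\le1$. Jensen's inequality gives $\E[\log(1-\lambda+\lambda W_s)]\le\KL(G\|F)$ for all $\lambda\in(0,1)$. Hence $J_*\le K$.

For the reverse inequality, fix $s\in(0,\infty)$, and write $w=e_f(\cdot,r,s)$ and $D_\lambda=1-\lambda+\lambda w$. The derivative of $\lambda\mapsto\E[\log D_\lambda(L)]$ is $(1-\E[1/D_\lambda(L)])/\lambda$. It is continuous on $(0,1)$ and positive near $0$. If it vanishes at some $\lambda\in(0,1)$, then $\mathrm dF=\mathrm dG/D_\lambda$ defines $F\in\M$ with $\int w\dd F=1$. Thus $\rho_f(F)\le r$ and $K\le\KL(G\|F)\le J(s)$.

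Otherwise $\E[1/D_\lambda(L)]<1$ for all $\lambda\in(0,1)$. Complete the measure $\lambda^2\,\mathrm dG/D_\lambda$ to a distribution $F\in\M$ by placing the remaining mass at a point $x_0$ with $w(x_0)\le1-\lambda$. Since $\lambda w\le D_\lambda$, we have $\int w\dd F\le\lambda+(1-\lambda)=1$. Therefore $K\le\KL(G\|F)\le J(s)-2\log\lambda$, and we let $\lambda\uparrow1$. In both cases $K\le J(s)$, which completes the proof of (i).

\emph{Step 4: proof of (ii).} Choose $F\in\M$ with $\rho_f(F)\le r$ and $\KL(G\|F)<K+\epsilon$. Let $z=\phi(F)$ and $\Lambda=\mathrm dG/\mathrm dF$. Under the constant forecast $(r,z)$, a change of measure gives
\[
\E\left[M'_T\Big/\prod_{t=1}^T\Lambda(L_t)\right]\le1.
\]
By Markov's inequality and the Borel--Cantelli lemma, almost surely $M'_T\le T^2\prod_{t=1}^T\Lambda(L_t)$ for all large $T$. The strong law of large numbers for $\log\Lambda(L_t)$, whose mean is $\KL(G\|F)$, gives the claim.
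\end{proof}

\end{document}
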